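# Normal inference for the index in gene–environment interaction models with weak signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear gene and environment (G×E) interactions can be modeled by letting genetic effects depend on an environmental index. Ma and Xu (2015) obtained a root-$n$ normal limit for the parameters of this model when the coefficient functions are fixed. We allow the signal $\kappa$, the $L_2$ norm of their derivatives, to tend to zero. We assume known Hölder smoothness $r>3/2$, bounded covariates, errors with an exponential moment, and a nondegenerate design that covers a fixed share of the signal. Once $\kappa$ exceeds a constant multiple of $(\sqrt{\log n}/n)^{2(r-1)/(4r+1)}$, we obtain an index estimator that has the minimax rate and is asymptotically normal after studentization. Below a smaller multiple, no estimator is uniformly consistent. Under an additional continuity condition on the design, the classical efficient normal limit is attained when $\kappa\, n^{(r-1)/(2r+1)}\to\infty$, and this threshold is sharp. The estimators do not use $\kappa$. The lower bounds are proved in a Gaussian submodel.

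## 1. Introduction

The effect of a genetic variant on a trait may change with sleep, diet or physical activity. Such changes need not be linear, and they are often small. Let $Y$ be the trait, $Z\in\mathbb R^p$ the genetic factors including an intercept, $X\in\mathbb R^d$ with $d\ge2$ the environmental factors, and $T$ a vector of further covariates. Ma and Xu (2015) studied the generalized partially linear single-index coefficient model
$$
E(Y\mid X,Z,T)=\mu(\eta),\qquad \operatorname{var}(Y\mid X,Z,T)=V\{\mu(\eta)\},\qquad \eta=m(X^\top\beta^0)^\top Z+T^\top\alpha^0. \tag{1}
$$
Here $\mu$ and $V$ are known, $m=(m_1,\dots,m_p)^\top$ is unknown, $|\beta^0|=1$ and $\beta^0_1>0$. The case $Z\equiv1$ is the model of Carroll et al. (1997). Theorem 1 of Ma and Xu gives root-$n$ consistency and asymptotic normality of a profile spline estimator of $(\beta^0,\alpha^0)$ when $m$ has smoothness $r>3/2$.

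Normal limits in related models were obtained by Ma and Song (2015), Wang and Cao (2018), Kuchibhotla and Patra (2020) and Xu et al. (2026). These results keep the information about the index away from zero. In model (1), that information vanishes as $m$ approaches a constant. After scaling so that $|X|\le1$, we measure the signal by
$$
\kappa^2=\int_{-1}^1|\dot m(u)|^2\,du .
$$

Andrews and Cheng (2012) treat a loss of identification of this kind with finite-dimensional parameters. Kaji (2021) gives a general semiparametric framework, and Lee (2024) constructs robust tests, with single-index models as an application. Closest to our question is the work of Dalalyan, Golubev and Tsybakov (2006) on the shift of a symmetric signal in white noise. Their relative second-order risk has order $n^{-2(r-1)/(2r+1)}/\kappa^2$. This suggests where efficiency should fail, but their expansion assumes a signal bounded away from zero.

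We determine how far each conclusion of Ma and Xu's theorem extends. Define
$$
\kappa_e=n^{-\frac{r-1}{2r+1}},\qquad 
\kappa_d=\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{2(r-1)}{4r+1}},\qquad 
s_n(\kappa)=\frac1{\sqrt n\,\kappa}+\frac1{n\,\kappa^{(4r-1)/(2r-2)}} .
$$
We work with known $r>3/2$, bounded covariates, errors with an exponential moment, and the design conditions of Appendix A. For constants $c_0$ and $C_*$, the results are as follows. All impossibility statements hold already in a Gaussian submodel.

| Signal | Minimax rate for $\beta^0$ | Normal inference |
|---|---|---|
| $\kappa/\kappa_e\to\infty$ | $(\sqrt n\kappa)^{-1}$ | possible with the efficient covariance |
| $C_*\kappa_d\le\kappa=O(\kappa_e)$ | $s_n(\kappa)$ | possible, but not uniformly with the efficient covariance |
| $\kappa\le c_0\kappa_d$ | order one | the index cannot be estimated consistently |

Thus, up to a constant factor in the signal, normal inference on the index is available whenever consistent estimation is. A fixed signal, as in Ma and Xu's theorem, belongs to the first row. Our estimators differ from theirs, and we do not claim that our regularity conditions follow from theirs.

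Section 2 constructs the estimators and states their limits. Section 3 gives tests, Section 4 gives the lower bounds, and Section 5 discusses the scope of the results. Conditions and proofs are in Appendix A.

## 2. Estimation method

We observe $n$ independent copies of $(Y,X,Z,T)$, whose distribution may depend on $n$. Write $\beta_{-1}=(\beta_2,\dots,\beta_d)^\top$, $\theta_{-1}=(\beta_{-1}^\top,\alpha^\top)^\top$ and $\Gamma(\beta)=\partial\beta/\partial\beta_{-1}$. With $C_0$ as in Appendix A, let $\mathbb B=\{\beta:|\beta|=1,\ \beta_1\ge1/C_0\}$. For $a:[-1,1]\to\mathbb R^p$, put
$$
D_\beta[a]=\{a(X^\top\beta)^\top Z\}\,\Gamma(\beta)^\top X .
$$
Let $w(t)=\mu'(t)^2/V\{\mu(t)\}$. Let $\Pi$ be the projection, in $L_2$ with weight $w(\eta)$, onto the variables of the form $g(X^\top\beta^0)^\top Z$. The efficient information is
$$
\Sigma=E\{w(\eta)(D-\Pi D)(D-\Pi D)^\top\},\qquad D=(D_{\beta^0}[\dot m]^\top,T^\top)^\top .
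$$
Ma and Xu write their covariance with $X$ centered before it is multiplied by $\dot m^\top Z$. We project the product, as in the efficient score. The two forms agree when $Z\equiv1$.

Divide the first half of the sample into nine nearly equal folds, and call the second half fold 10. The symbols $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ and $\|\cdot\|_{n,1}$ denote the empirical inner product and the empirical $L_2$ and $L_1$ norms on the fold in use. Let $J_e$, $J_d$, $K$ and $\omega$ be the respective numbers
$$
n^{1/(2r+1)},\qquad (n^2/\log n)^{1/(4r+1)},\qquad n^{1/(2r)}\log n,\qquad \log\log n,
$$
rounded up to powers of two. Let $q$ be the largest integer less than $r$. The tuning constants $\varepsilon_0,\gamma,\Lambda$ below depend only on $r$, $C_0$, $\mu$, $V$ and the dimensions.

**Local fits.** For a power of two $L$, partition $[-1,1]$ into cells $I_k$ of length $1/L$, with left endpoints $u_k$. The $k$th *slab* in direction $\beta$ is $\{x:x^\top\beta\in I_k\}$. Let $\phi_k$ vanish outside this slab, and on it have the components
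$$
\{L(X^\top\beta-u_k)\}^jZ_\ell\quad(0\le j\le q,\ 1\le\ell\le p)\qquad\text{and}\qquad T.
$$
The slab is *retained* at threshold $\varepsilon$ if $\hat G_k=L\langle\phi_k,\phi_k^\top\rangle_n\succeq\varepsilon I$. Otherwise it is *dropped*.

The *fit at* $(\beta,L,\varepsilon)$ regresses the working response $Y^*$ of Step 1 on $\phi_k$ in each retained slab. It gives a fitted function $\hat f$ on these slabs. It also gives an estimate $\hat a$ of $\dot m$, the derivative of the fitted coefficient of $Z$. We set $\hat a=0$ on dropped cells.

For $\mathcal A\subset\mathbb R^d$, form the slabs at $(\beta,K,\varepsilon_0)$ using only observations with $X\in\mathcal A$. Let $Q_{\beta,\mathcal A}$ map a vector to its least squares residuals for the observations in $\mathcal A$ that lie in retained slabs, and to zero elsewhere. This is an orthogonal projection.

**Step 1 (working response).** On fold 1, minimize $\|Y-\mu(\eta')\|_n$ over a minimal $n^{-r/(2r+1)}$-net, in supremum norm, of the predictors $\eta'$ allowed by Condition (C2). Call the minimizer $\tilde\eta$. Set $Y^*=\tilde\eta+\{Y-\mu(\tilde\eta)\}/\mu'(\tilde\eta)$ and $\tilde w=w(\tilde\eta)$.

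**Step 2 (localization).** Take a minimal $n^{-1}$-net of $\mathbb B$. For each $\beta'$ in it, compute on fold 2 the fit $\hat f_{\beta'}$ at $(\beta',J_d,\varepsilon_0)$, and let $\mathcal A(\beta')$ be the union of its retained slabs. On fold 3, with $Q=Q_{\beta,\mathcal A(\beta')}$ and $\lambda=\sqrt{J_d/n}$, put
$$
t(\beta,\beta')=\frac{\langle Q\hat f_{\beta'},Y^*\rangle_n}{\|Q\hat f_{\beta'}\|_n+\lambda}.
$$
Let $\tilde\beta$ minimize $\max_{\beta'}t(\beta,\beta')$ over the net.

**Step 3 (signal strength).** Compute $\hat a_1$ and $\hat a_2$ at $(\tilde\beta,J_d,\varepsilon_0)$ on folds 4 and 5. Set $\hat\kappa^2=(\int\hat a_1^\top\hat a_2\,du)_+$. Let $J$ be $(\Lambda/\hat\kappa)^{1/(r-1)}$ rounded up to a power of two.

**Step 4 (score on a grid).** Let $\mathcal G$ be a maximal $s_n(\hat\kappa)$-separated subset of $\{\beta\in\mathbb B:|\beta-\tilde\beta|\le\gamma/J_d\}$. For $\beta\in\mathcal G$, compute $\hat a$ at $(\beta,J,\varepsilon_0)$ on fold 6, with retained set $\mathcal A$. On fold 7, compute
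$$
S(\beta)=\langle Q_{\beta,\mathcal A}D_\beta[\hat a],Y^*\rangle_n .
$$
Let $\check\beta$ minimize $|S(\beta)|$ over $\mathcal G$.

If a step is undefined, the estimators take an arbitrary fixed value. Step 2 follows the idea of estimation by testing (Birgé, 2006), and Step 4 uses Le Cam's discretization device.

**The efficient estimator.** Put $\hat\varepsilon=\min[\varepsilon_0,\max\{1/\log n,(\kappa_e/\hat\kappa)^{1/2}\}]$, and compute $\hat a$ at $(\check\beta,J_e,\hat\varepsilon)$ on fold 8. On fold 10, keep the slabs retained at $(\check\beta,K,\hat\varepsilon)$. With weights $\tilde w$, regress $Y^*$ on $D_{\check\beta}[\hat a]$, on $T$, and on those components of all the $\phi_k$ that involve $Z$. The first block of coefficients, added to $\check\beta_{-1}$, estimates $\beta^0_{-1}$. The second block estimates $\alpha^0$.

As in Schick (1986), exchange the two halves of the sample, repeat all steps, and average the two estimates. Call the average $\hat\theta_{-1}$. Let $\hat\Sigma$ be the average of the two weighted empirical Gram matrices of the first two blocks, after the third block is partialled out.

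**Theorem 1.** *Suppose that Conditions (C1)–(C5) of Appendix A hold with $r>3/2$, and that $\kappa/\kappa_e\to\infty$. Then:*

*(i) (consistency) the index part of $\hat\theta_{-1}$ has error $O_p\{(\sqrt n\kappa)^{-1}\}$, and the linear part has error $O_p(n^{-1/2})$;*

*(ii) (asymptotic normality) $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\to I$ in probability, and*
$$
\sqrt n\,\Sigma^{1/2}(\hat\theta_{-1}-\theta^0_{-1})
=\frac{\Sigma^{-1/2}}{\sqrt n}\sum_{i=1}^n(D-\Pi D)_i\,\frac{\mu'(\eta_i)\{Y_i-\mu(\eta_i)\}}{V\{\mu(\eta_i)\}}+o_p(1)\ \xrightarrow{d}\ N(0,I).
$$

**An estimator for weaker signals.** When $\kappa=O(\kappa_e)$, the noise in $\hat a$ is not negligible relative to $\dot m$. We therefore use one derivative estimate as an instrument for an independent one, as in split-sample instrumental variables (Angrist and Krueger, 1995).

Compute $\hat a$ at $(\check\beta,J,\varepsilon_0)$ on fold 8 and $\hat a^\dagger$ at $(\check\beta,\omega J,\varepsilon_0)$ on fold 9. Let $\mathcal A$ be the intersection of their retained sets. On fold 10, which has size $N$, put $\Psi=Q_{\check\beta,\mathcal A}D_{\check\beta}[\hat a]$ and
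$$
\hat M=\langle\Psi,D_{\check\beta}[\hat a^\dagger]^\top\rangle_n,\qquad 
\hat V=\langle\Psi,\tilde w^{-1}\Psi^\top\rangle_n,
$$
$$
\hat\beta_{-1}=\check\beta_{-1}+\hat M^{-1}\langle\Psi,Y^*\rangle_n,\qquad 
\hat\Omega=N^{-1}\hat M^{-1}\hat V\hat M^{-\top}.
$$
Finally, set $\hat\beta_1=(1-|\hat\beta_{-1}|^2)_+^{1/2}$.

**Theorem 2.** *Suppose that Conditions (C1)–(C4) hold with $r>3/2$. There is a constant $C_*$ such that, if $\kappa\ge C_*\kappa_d$, then:*

*(i) (consistency) $|\hat\beta-\beta^0|=O_p\{s_n(\kappa)\}$ and $\|\hat\Omega\|=O_p\{s_n(\kappa)^2\}$;*

*(ii) (asymptotic normality) $\hat\Omega^{-1/2}(\hat\beta_{-1}-\beta^0_{-1})\xrightarrow{d}N(0,I_{d-1})$.*

**Remark.** Both theorems hold along arbitrary sequences of distributions that satisfy their assumptions, so the convergence is uniform. The second term of $s_n$ comes from the product of the noise in $\hat a$ and the noise in $Y^*$. It resembles the additional variance term under many weak moments (Newey and Windmeijer, 2009). For $r=2$, we have $\kappa_e=n^{-1/5}$, $\kappa_d=n^{-2/9}(\log n)^{1/9}$ and $s_n(\kappa)=n^{-1/2}\kappa^{-1}+n^{-1}\kappa^{-7/2}$.

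## 3. Hypothesis tests

To decide whether certain environmental factors enter the index, consider $H_0:A\beta^0_{-1}=0$, where $A$ is a fixed matrix of full row rank $k$. Define
$$
\mathcal W_n=(A\hat\beta_{-1})^\top(A\hat\Omega A^\top)^{-1}A\hat\beta_{-1}.
$$

**Corollary 1.** *Suppose that (C1)–(C4) hold with $r>3/2$ and $\kappa\ge C_*\kappa_d$. Under $H_0$, $\mathcal W_n\xrightarrow{d}\chi^2_k$. If $|A\beta^0_{-1}|/s_n(\kappa)\to\infty$, then $\mathcal W_n\to\infty$ in probability.*

Under the same conditions, Theorem 2 gives confidence ellipsoids for $\beta^0_{-1}$ with asymptotically exact coverage and diameter $O_p\{s_n(\kappa)\}$.

## 4. Lower bounds

Consider the submodel $Y=\eta+N(0,1)$ with independent noise, $X$ uniform on the unit ball, and $Z_1=1$. The other components of $Z$ and $T$ are independent random signs, independent of $X$. Take $C_0$ large enough that (C1), (C3) and (C5) hold. Let $\mathcal P(\kappa)$ be the set of distributions in this submodel that satisfy (C2) and (C4) and have signal $\kappa$.

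**Theorem 3.** *Let $r>3/2$. There are constants $c_0,c>0$ such that the following hold for every sequence $0<\kappa=\kappa_n\le c_0$ and every sequence of estimators $(\beta^*,\alpha^*)$.*

*(i) If $\kappa\le c_0\kappa_d$, then $\liminf_n\sup_{\mathcal P(\kappa)}P(|\beta^*-\beta^0|\ge0.1)\ge1/2$.*

*(ii) If $\kappa\ge c_0\kappa_d$, then $\liminf_n\sup_{\mathcal P(\kappa)}P\{|\beta^*-\beta^0|\ge c\,s_n(\kappa)\}\ge1/4$.*

*(iii) If $\sqrt n\kappa\to\infty$ and $\kappa=O(\kappa_e)$, then $\sqrt n\,\Sigma^{1/2}(\theta^*_{-1}-\theta^0_{-1})$ fails to converge to $N(0,I)$ along some sequence of distributions from $\mathcal P(\kappa_n)$.*

**Remark.** Part (iii) covers $\kappa=B\kappa_e$ for every fixed $B$, however large. The transition at $\kappa_d$ is abrupt. Between $c_0\kappa_d$ and $C_*\kappa_d$, the minimax error falls from order one to order $(J_d\sqrt{\log n})^{-1}$.

## 5. Discussion

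Under our conditions, the efficient covariance and the normal approximation have different ranges of validity. The first is lost at $\kappa_e$. With a suitable estimator and studentization, the second persists down to the order $\kappa_d$ at which consistency is lost.

The construction adapts to $\kappa$ but uses $r$ and $C_0$. For $\kappa=O(\kappa_e)$ we treat only the index, not $\alpha^0$. The lower bounds show sharpness over any class that contains the Gaussian submodel, and we have not proved them separately for each link. The nets and sample splits serve the theory, and we make no claim about computing time or finite-sample performance.

## Appendix A. Conditions and proofs

### A.1. Conditions and conventions

Fix $r>3/2$, $C_0\ge2$ and the dimensions. Put $R=1/C_0$ and $W=(Z^\top,T^\top)^\top$.

**(C1)** $|X|\le1$ and $|W|\le C_0$. The vector $X$ has a density $f\le C_0$, and $E(WW^\top\mid X)\succeq I/C_0$.

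**(C2)** $\beta^0\in\mathbb B$ and $|\alpha^0|\le C_0$. On $[-1,1]$, the derivatives of each $m_\ell$ of orders $0,\dots,q$ are bounded by $C_0$, and the $q$th is $(r-q)$-Hölder with constant $C_0$.

**(C3)** The function $\mu$ is twice continuously differentiable with $\mu'>0$, and $V\circ\mu$ is positive and continuously differentiable. Also, $E[\exp\{|Y-\mu(\eta)|/C_0\}\mid X,W]\le2$.

**(C4)** For some unknown $x_0$, $f\ge1/C_0$ on the ball $B(x_0,R)$, and $\int_{I_*}|\dot m|^2\ge\kappa^2/C_0$, where $I_*=\{u:|u-x_0^\top\beta^0|\le R/8\}$.

**(C5)** The projection under $\Pi$ of each variable $T_j$ and $Z_\ell X_j$ has the form $H(X^\top\beta^0)^\top Z$, where $|H|\le C_0$ and $|H(u)-H(u')|\le C_0|u-u'|^{1/C_0}$ on $[-1,1]$.

Condition (C4) prevents the signal from lying only where there are no data. For a fixed distribution, it holds with some $C_0$ if $f$ is bounded below near a point $x_0$ with $\dot m(x_0^\top\beta^0)\ne0$.

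The letters $c,C$ denote positive constants. We choose $\varepsilon_0$ small, $\gamma$ small, $\Lambda$ large and $C_*$ large, in this order. In a bound that displays $\gamma$, $\Lambda$ or $C_*$, the other constants do not depend on these three.

"With high probability" (w.h.p.) means with probability $1-O(n^{-A_0})$, where $A_0$ is large enough for union bounds over the polynomially many directions and cells in use. When analyzing a step, we condition on the folds used in earlier steps.

In Sections A.2–A.5 we assume $\kappa\ge C_*\kappa_d$. Put $\rho=n^{-r/(2r+1)}$. For $L\le\omega J_d$,
$$
\frac L{\sqrt n\kappa},\quad \sqrt{nL}\,\rho^2,\quad \frac{L^2\rho^2}\kappa,\quad \frac{L^2K}n,\quad \frac LK,\quad \frac K{\sqrt n\kappa_e}\qquad\text{are all }O(n^{-c}). \tag{A.1}
$$
This follows by comparing exponents. The second, third and fourth terms require, respectively, $\frac1{4r+1}+\frac1{2r+1}<\frac12$, $2r^2>2r+1$ and $\frac4{4r+1}+\frac1{2r}<1$. These hold for $r>3/2$. We also have
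$$
K^{-r}=o(n^{-1/2}),\qquad J_d^{1-r}\le\kappa_d,\qquad J_d^{5/2}/n\asymp\kappa_d^2/\sqrt{\log n}. \tag{A.2}
$$

The density of $X^\top\beta$ is bounded. Hence, by Bernstein's inequality, for every fold, direction and level $L\le K$ in use, w.h.p. each slab contains at most $Cn/L$ observations and $\|\hat G_k-E\hat G_k\|\le C\sqrt{L\log n/n}$. We work on these events.

Write $1_k$ for the indicator of slab $k$. On a retained slab, the regression coefficients of a vector $v$ satisfy
$$
|\hat G_k^{-1}L\langle\phi_k,v\rangle_n|\le C\varepsilon^{-1}L\|v1_k\|_{n,1}\le C\varepsilon^{-1}\|v1_k\|_\infty . \tag{A.3}
$$
In particular, $\|Q_{\beta,\mathcal A}v\|_\infty\le C\|v1_{\mathcal A}\|_\infty$.

Define $\|a\|_{(L)}^2=L^{-1}\sum_k\sup_{I_k}|a|^2$. Then $\|a\|_\infty\le\sqrt L\|a\|_{(L)}$. The Lebesgue $L_2$ norm of $a$ and the empirical and population $L_2$ norms of $a(X^\top\beta)$ are at most $C\|a\|_{(L)}$.

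For $\beta\in\mathbb B$, put $\delta=\beta^0_{-1}-\beta_{-1}$. Then $|\delta|\asymp|\beta-\beta^0|$ and $\beta^0-\beta=\Gamma(\beta)\delta+O(|\delta|^2)$.

### A.2. Preliminary lemmas

**Lemma 1.** *Let $L^{1-r}\le\kappa$, and let $M_k$ be the supremum of $|\dot m|$ within distance $1/L$ of $I_k$. Then $L^{-1}\sum_kM_k^2\le C\kappa^2$. For $u\in I_k$ and $|h|\le1/L$ with $|u+h|\le1$,*
$$
|\dot m(u+h)-\dot m(u)|\le C(L|h|M_k+L^{1-r}).
$$
*If also $L\le K$ and $L|\beta-\beta^0|\le1$, then*
$$
\eta=m(X^\top\beta)^\top Z+T^\top\alpha^0+D_\beta[\dot m]^\top\delta+\mathcal E,\qquad \|\mathcal E\|_n\le C|\delta|(L|\delta|\kappa+L^{1-r}). \tag{A.4}
$$

*Proof.* On the enlarged cell, $\dot m=P+O(L^{1-r})$ for a Taylor polynomial $P$ of degree $q-1$. Equivalence of norms on polynomials gives $\sup|P|^2\le CL\int_{I_k}|P|^2$ and $\sup|\dot P|\le CL\sup|P|$. The first two claims follow. Integrating the second shows that $|\mathcal E|\le C|\delta|(L|\delta|M_k+L^{1-r})$ on slab $k$, which gives (A.4). ∎

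The first two terms on the right of (A.4) are within $CK^{-r}$ of the span of the level-$K$ features. Thus, for $Q=Q_{\beta,\mathcal A}$,
$$
\|Q\eta-QD_\beta[\dot m]^\top\delta\|_n\le C|\delta|(L|\delta|\kappa+L^{1-r})+CK^{-r}. \tag{A.5}
$$

**Lemma 2.** *Write $Y^*=\eta+b+\xi$, where $\xi=\{Y-\mu(\eta)\}/\mu'(\tilde\eta)$. W.h.p., the population $L_2$ norm of $\tilde\eta-\eta$ and its empirical $L_2$ norms on folds 2–10 are at most $C\rho$, and $\|b\|_{n,1}\le C\rho^2$. If $v$ is determined by the covariates and the other folds, then w.h.p.*
$$
|\langle v,b+\xi\rangle_n|\le C\|v\|_n\sqrt{\log n/n}+C\|v\|_\infty\rho^2. \tag{A.6}
$$

*Proof.* A Hölder ball on an interval has $\rho$-entropy $O(\rho^{-1/r})$ in supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). The net in Step 1 therefore has log-cardinality $O(n\rho^2)$.

For $\eta'$ in the net, the variable $\{Y-\mu(\eta')\}^2-\{Y-\mu(\eta)\}^2$ has mean $\Delta^2=E\{\mu(\eta')-\mu(\eta)\}^2$. It satisfies Bernstein's moment condition with variance factor $C\Delta^2$ and scale $C$. W.h.p., its empirical mean is within $\Delta^2/2+C\rho^2$ of $\Delta^2$ for every $\eta'$. Since $\mu'\ge c$ on the relevant compact interval, the population bound follows.

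Bernstein's inequality on the other folds gives the empirical bounds. Taylor's formula gives $|b|\le C(\tilde\eta-\eta)^2$. A conditional application of Bernstein's inequality gives (A.6), because $\log n/n\le\rho^2$. ∎

**Lemma 3.** *A slab dropped by a fit at threshold $\varepsilon\ge1/\log n$ has probability at most $C\varepsilon^{1/(2q+1)}/L$. If $\varepsilon\le\varepsilon_0$ and $L\ge16/R$, every slab that meets $B(x_0,3R/4)$ is retained.*

*Proof.* Let $\pi/L$ be the probability of the slab. By Remez's inequality, a polynomial $P$ of degree at most $q$ with unit coefficient vector satisfies $|\{v\in[0,1]:|P(v)|\le h\}|\le Ch^{1/q}$. Take $h=c\pi^q$. Since the index has a bounded density, $|P|>h$ on at least half the mass of the rescaled cell. Condition (C1) then gives $E\hat G_k\succeq c\pi^{2q+1}I$. A dropped slab has $\lambda_{\min}(E\hat G_k)\le2\varepsilon$, which proves the first claim. For the second, (C4) gives $\pi\ge c$. ∎

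Write $\hat f=\bar f+\tilde f$ and $\hat a=\bar a+\tilde a$. The barred terms come from fitting $\eta+b$, and the others from fitting $\xi$. Let $\mathcal R$ be the union of the retained cells. It depends only on the covariates.

**Lemma 4.** *Consider a fit at $(\beta,L,\varepsilon)$ with $L^{1-r}\le\kappa$, $L\le\omega J_d$ and $\varepsilon\le\varepsilon_0$. Conditionally on the covariates and the earlier steps, the following hold.*

*(a) If $L|\beta-\beta^0|\le1$, then $\|(\bar a-\dot m)1_{\mathcal R}\|_{(L)}\le C\varepsilon^{-1}(L|\delta|\kappa+L^{1-r}+L/\sqrt n)$.*

*(b) The coefficient vectors of $\tilde f$ are centered and independent across slabs. For each fixed $j\ge2$, their $L_j$ norms are at most $C_j\varepsilon^{-1}\sqrt{L/n}$, and the $L_j$ norm of $\|\tilde a\|_{(L)}$ is at most $C_j\varepsilon^{-1}L^{3/2}/\sqrt n$. On a retained cell, $E\int_{I_k}|\tilde a|^2\ge cL^2/n$.*

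*(c) Let $\varepsilon=\varepsilon_0$, and let $v$ be a vector on another fold that does not depend on the errors of the fitting fold. For $1\le x\le C\log n$, with probability at least $1-Ce^{-x}$,*
$$
L|\langle\tilde f,v\rangle_n|+|\langle D_\beta[\tilde a],v\rangle_n|\le CL\|v\|_n\sqrt{x/n}.
$$
*The same bound holds for $|\int\tilde a^\top v\,du|$ when $v$ is a function on $[-1,1]$ independent of those errors, with its Lebesgue $L_2$ norm on the right.*

*Proof.* (a) Replace $m$ by its Taylor polynomial of degree $q$ on $I_k$. This gives an element of the feature span within $C(|\delta|M_k+L^{-r})$ of $\eta$ on slab $k$. The derivative of the Taylor polynomial is within $CL^{1-r}$ of $\dot m$. Apply (A.3) and Lemma 1, noting that differentiation costs a factor $CL$. The contribution of $b$ is at most $C\varepsilon^{-1}L^{3/2}\|b\|_{n,1}\le C\varepsilon^{-1}L/\sqrt n$, by (A.1).

(b) Each coefficient vector is a sum of at most $Cn/L$ independent errors, with multipliers bounded by $C\varepsilon^{-1}L/n$. The upper bounds follow from the Marcinkiewicz–Zygmund and Minkowski inequalities. Since $\operatorname{var}\xi_i\ge c$, the covariance of the coefficient vector is at least $c(L/n)\hat G_k^{-1}\succeq c(L/n)I$. As $q\ge1$, this gives the lower bound.

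(c) On the fitting fold we can write $\langle\tilde f,v\rangle_n=\langle g,\xi\rangle_n$, where $|g_i|\le CL\|v1_k\|_{n,1}\le C\sqrt L\|v1_k\|_n$ on slab $k$. Hence $\|g\|_n\le C\|v\|_n$ and $\|g\|_\infty\le C\sqrt L\|v\|_n$. Apply Bernstein's inequality. The other two linear forms have the same representation with an additional factor $L$. ∎

**Lemma 5.** *Let $Q=Q_{\beta,\mathcal A}$, where $\mathcal A\supset B(x_0,3R/4)$. Suppose that $\beta$, $\mathcal A$ and a bounded function $a$ are determined by other folds. W.h.p., the following hold.*

*(a) If $|\beta-\beta^0|\le R/8$, then for all unit vectors $e$,*
$$
\|Q\,e^\top D_\beta[a]\|_n^2\ge c\int_{I_*}|a|^2-C\|a\|_\infty^2K\log n/n.
$$

*(b) If $|\beta-\beta^0|\ge\gamma/J_d$, then $\|Q\eta\|_n\ge c\gamma\kappa/J_d$.*

*Proof.* Let $I_\beta$ be the union of the level-$K$ cells contained in $\{u:|u-x_0^\top\beta|\le R/2\}$. Define the cylinder
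$$
\mathcal C=\{x:x^\top\beta\in I_\beta,\ |(I-\beta\beta^\top)(x-x_0)|\le R/2\}.
$$
For large $n$, $B(x_0,R/3)\subset\mathcal C\subset B(x_0,3R/4)$. For cells in $I_\beta$, the population Gram matrices restricted to $\mathcal C$ are bounded below. W.h.p. so are the empirical ones, and these slabs are retained.

Let $v$ be a bounded function of the covariates. Let $v^\perp$ be its population residual from the level-$K$ features on $\mathcal C$, extended by zero. Then $\|v^\perp\|_\infty\le C\|v\|_\infty$ and $E\phi_kv^\perp=0$. By Bernstein's inequality, w.h.p.
$$
|\langle\phi_k,v^\perp\rangle_n|^2\le C\|v\|_\infty^2\frac{\log n}{nK},\qquad 
\|v^\perp\|_n^2\ge\tfrac12E(v^\perp)^2-C\|v\|_\infty^2\frac{\log n}n .
$$
The empirical projection of $v^\perp$ on the features restricted to $\mathcal C$ has squared norm at most $CK\sum_k|\langle\phi_k,v^\perp\rangle_n|^2$. Removing observations cannot increase a residual sum of squares. Therefore
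$$
\|Qv\|_n^2\ge\tfrac12E(v^\perp)^2-C\|v\|_\infty^2K\log n/n. \tag{A.7}
$$
If $v=F(X)^\top Z$, then (C1) and (C4) give
$$
E(v^\perp)^2\ge c\inf_g\int_{\mathcal C}|F(x)-g(x^\top\beta)|^2dx. \tag{A.8}
$$

(a) Take $F(x)=a(x^\top\beta)\,x^\top\Gamma(\beta)e$. The vector $\Gamma(\beta)e$ is orthogonal to $\beta$ and has length at least one. So $x^\top\Gamma(\beta)e$ has variance at least $c$ on each cross-section of $\mathcal C$. Since $I_*\subset I_\beta$, the claim follows for each $e$. An $n^{-1}$-net of the unit sphere extends it to all $e$.

(b) Take $F(x)=m(x^\top\beta^0)-m(0)$. Then $Qv=Q\eta$ and $\|v\|_\infty\le C\kappa$. There is a unit vector $z\perp\beta$ with
$$
z^\top\beta^0=\tfrac12|\beta-\beta^0|\,|\beta+\beta^0|\ge\gamma R/J_d.
$$
Put $h=\gamma R^2/(12J_d)$. A translation along $z$ of length at most $R/12$ adds $h$ to $x^\top\beta^0$ and leaves $x^\top\beta$ unchanged. It maps $B(x_0,R/4)$ into $\mathcal C$. For every $g$, the integral in (A.8) is therefore at least
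$$
\frac14\int_{B(x_0,R/4)}|m(x^\top\beta^0+h)-m(x^\top\beta^0)|^2dx\ge c\int_{I_*}|m(u+h)-m(u)|^2du .
$$
By Lemma 1 with $L=J_d$, the last integral is at least $h^2\kappa^2\{C_0^{-1/2}-C(\gamma+1/C_*)\}^2\ge ch^2\kappa^2$. The error term in (A.7) is $o(\kappa^2/J_d^2)$ by (A.1). ∎

### A.3. Analysis of Steps 2–4

**Lemma 6.** *With probability tending to one, $|\tilde\beta-\beta^0|\le\gamma/J_d$.*

*Proof.* Every fit reproduces $\eta^\circ=m(0)^\top Z+T^\top\alpha^0$, and every $Q$ annihilates it. We have $\|\eta-\eta^\circ\|_\infty\le C\kappa$. By (A.3), Bernstein's inequality and (A.1), w.h.p. for all pairs $(\beta,\beta')$,
$$
\|Q\hat f_{\beta'}\|_\infty\le C\big(\kappa+J_d\rho^2+\sqrt{J_d\log n/n}\big)\le C\kappa .
$$
By (A.6), the contribution of $b+\xi$ to any $t(\beta,\beta')$ is at most $Ct_n$ in absolute value, where
$$
t_n=\sqrt{\log n/n}+\kappa\rho^2/\lambda.
$$

Let $\beta^\circ$ be a net point within $1/n$ of $\beta^0$. At $\beta=\beta^\circ$ we have $\|Q\eta\|_n\le C(K^{-r}+1/n)$. Hence $\max_{\beta'}t(\beta^\circ,\beta')\le Ct_n$.

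Now let $|\beta-\beta^0|>\gamma/J_d$, take $\beta'=\beta^\circ$, and put $\Delta=\|Q\eta\|_n$. Lemmas 3 and 5(b) give
$$
\Delta\ge c\gamma\kappa/J_d\ge c\gamma C_*J_d^{-r}.
$$
For the single fit at $\beta^\circ$, (A.3) bounds the empirical norm of $\bar f-\eta$ on the retained slabs by $C(J_d^{-r}+\sqrt{J_d}\rho^2)\le CJ_d^{-r}$. Lemma 4(b) and Chebyshev's inequality, applied to the sum of the squared coefficients, give $\|\tilde f\|_n\le C\lambda$ with probability tending to one. By Lemma 4(c), simultaneously for all such $\beta$,
$$
\langle\hat f,Q\eta\rangle_n\ge\Delta^2-C\big(J_d^{-r}+\sqrt{\log n/n}\big)\Delta\ge\Delta^2/2,\qquad \|Q\hat f\|_n\le C(\Delta+\lambda).
$$
It follows that
$$
t(\beta,\beta^\circ)\ge c\gamma^2\min\Big\{\frac\kappa{J_d},\frac{\kappa^2}{J_d^2\lambda}\Big\}-Ct_n .
$$
By (A.1), both terms in the minimum are of larger order than $\kappa\rho^2/\lambda$, and the first is of larger order than $\sqrt{\log n/n}$. By (A.2), the second is at least $cC_*^2\sqrt{\log n/n}$. For large $C_*$, no such $\beta$ can be the minimizer. ∎

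Write $s=s_n(\kappa)$ and $\nu=\kappa+J^{3/2}/\sqrt n$.

**Lemma 7.** *With probability tending to one, $\kappa^2/(2C_0)\le\hat\kappa^2\le2\kappa^2$ and*
$$
16/R\le J\le J_d,\qquad J^{1-r}\le2\kappa/\Lambda,\qquad \nu/\sqrt n\asymp\kappa^2s,\qquad Js=O(1/\sqrt{\log n}). \tag{A.9}
$$
*Moreover, $|\check\beta-\beta^0|=O_p(s)$.*

*Proof.* Both fits in Step 3 retain the cells that meet $I_*$. By Lemmas 4(a) and 6, $\int\bar a_1^\top\bar a_2$ differs from the integral of $|\dot m|^2$ over their common retained cells by at most $\{C(\gamma+1/C_*)+o(1)\}\kappa^2$. By Lemma 4(b,c), the other three terms of $\int\hat a_1^\top\hat a_2$ are
$$
O_p(\kappa J_d/\sqrt n+J_d^{5/2}/n)=o_p(\kappa^2).
$$
This proves the bounds on $\hat\kappa$. The relations (A.9) follow from these bounds, $\kappa\le C$, (A.1) and (A.2).

Fix $\beta\in\mathcal G$, so that $J|\beta-\beta^0|\le2\gamma$. Put $M=\langle QD_\beta[\dot m],QD_\beta[\dot m]^\top\rangle_n$. Lemmas 1 and 5(a), with (A.1), give w.h.p.
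$$
c\kappa^2I\preceq M\preceq C\kappa^2I. \tag{A.10}
$$
Decompose
$$
S(\beta)=\langle QD_\beta[\bar a],Q\eta\rangle_n+\langle D_\beta[\tilde a],Q\eta\rangle_n+\langle QD_\beta[\hat a],b+\xi\rangle_n .
$$
By (A.5) and Lemma 4(a), the first term differs from $M\delta$ by at most $\{C(\gamma+1/\Lambda)+o(1)\}\kappa^2|\delta|+C\kappa K^{-r}$. By Lemma 4(c) and (A.1), the second is w.h.p. $o(\kappa)(\kappa|\delta|+K^{-r})$.

Given fold 6 and the covariates, the third term has $L_d$ norm at most
$$
C\|\hat a\|_{(J)}\big(n^{-1/2}+\sqrt J\rho^2\big)\le C\|\hat a\|_{(J)}/\sqrt n.
$$
Lemma 4 then bounds its $L_d$ norm, given only the covariates, by $C\nu/\sqrt n$. Hence, with probability tending to one, for all $\beta\in\mathcal G$,
$$
c|\delta|-sN_\beta\le|S(\beta)|/\kappa^2\le C|\delta|+sN_\beta,
$$
where the variables $N_\beta\ge0$ have uniformly bounded conditional $d$th moments.

Some grid point is within $Cs$ of $\beta^0$, so $\min_{\mathcal G}|S|=O_p(\kappa^2s)$. At most $C2^{j(d-1)}$ grid points satisfy $2^js\le|\delta|<2^{j+1}s$. By Markov's inequality, the probability that $sN_\beta>c|\delta|/2$ at some grid point with $|\delta|\ge2^{j_0}s$ is at most $C\sum_{j\ge j_0}2^{-j}$. Letting $j_0$ grow proves the last claim. ∎

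### A.4. Proof of Theorem 1

Here $\delta=\beta^0_{-1}-\check\beta_{-1}=O_p\{(\sqrt n\kappa)^{-1}\}$, so $K|\delta|=O_p(n^{-c})$ by (A.1). Also $\hat\varepsilon\to0$ and $\kappa_e/(\hat\varepsilon\kappa)\to0$ in probability. Put
$$
\Upsilon=\operatorname{diag}(\kappa I_{d-1},I),\qquad F=\Upsilon^{-1}(D-\Pi D),\qquad \Sigma^\circ=E\{w(\eta)FF^\top\}=\Upsilon^{-1}\Sigma\Upsilon^{-1}.
$$
By (C5) and Lemma 1,
$$
|F|\le C\{1+|\dot m(X^\top\beta^0)|/\kappa\}\le C\sqrt{J_e},\qquad E|F|^2\le C.
$$
By (C1), the quadratic form of $\Sigma^\circ$ at $(e_1,e_2)$ is at least
$$
c|e_2|^2+c\inf_gE|\kappa^{-1}\dot m(X^\top\beta^0)X^\top\Gamma(\beta^0)e_1-g(X^\top\beta^0)|^2 .
$$
The cross-section argument of Lemma 5(a) bounds the infimum below by $c|e_1|^2$. Thus $cI\preceq\Sigma^\circ\preceq CI$.

*The estimated regressors.* Lemma 4(a,b) gives $\|(\hat a-\dot m)1_{\mathcal R}\|_{(J_e)}=O_p(\kappa_e/\hat\varepsilon)=o_p(\kappa)$. By Lemmas 1 and 3, the dropped slabs contribute at most $C\hat\varepsilon^{1/(2q+1)}\kappa^2$ to $E|\dot m(X^\top\check\beta)|^2$. Put $\hat D=\Upsilon^{-1}(D_{\check\beta}[\hat a]^\top,T^\top)^\top$. Using Lemma 1 once more, we obtain on fold 10
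$$
\|D_{\check\beta}[\hat a-\dot m]\|_n=o_p(\kappa),\qquad \|\hat D-\Upsilon^{-1}D\|_n=o_p(1),\qquad \|\hat D\|_\infty=O_p(\sqrt{J_e}). \tag{A.11}
$$

*The estimated projection.* Let $\check\phi_k$ and $\phi_k^0$ be the level-$K$ features that involve $Z$, in directions $\check\beta$ and $\beta^0$. Let $\check P$ be the $\tilde w$-weighted projection on the $\check\phi_k$ of the retained slabs. Let $\check Q$ be the corresponding residual operator, set to zero on dropped slabs. The weights are bounded above and below, so both operators are bounded in $\|\cdot\|_n$. We show that
$$
\|\check Q\hat D-F\|_n=o_p(1). \tag{A.12}
$$

The projection $\Pi$ commutes with multiplication by bounded functions of the index. So $\Upsilon^{-1}\Pi D=H_*(X^\top\beta^0)^\top Z$, where the entries of $H_*$ are bounded linear combinations of the functions in (C5) and of their products with $\dot m_\ell/\kappa$. Replace $X^\top\beta^0$ by the left endpoint of the level-$K$ cell that contains $X^\top\check\beta$. By (C5) and Lemma 1 with $L=J_e$, the change is $o_p(1)$ in $\|\cdot\|_n$. The resulting function is annihilated by $\check Q$. Hence $\|\check Q\hat D-\check QF\|_n=o_p(1)$.

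By Lemma 3, the dropped level-$K$ slabs are among those with probability at most $C\hat\varepsilon^{1/(2q+1)}/K$. By Lemma 1 with $L=K$, the latter contribute at most $C\hat\varepsilon^{1/(2q+1)}$ to $E|F|^2$. It remains to bound
$$
\|\check PF\|_n^2\le C\hat\varepsilon^{-1}K\sum_k\|\langle\tilde w\check\phi_k,F^\top\rangle_n\|^2 .
$$
We have $E\{w(\eta)\phi^0_kF^\top\}=0$ and $E|\check\phi_k|^2\le C/K$. We also have $E|\check\phi_k-\phi_k^0|^2\le C|\delta|$. Indeed, exactly one of the two indices lies in $I_k$ with probability $O(|\delta|)$, and when both do, the features differ by $O(K|\delta|)$.

Each observation contributes to at most two values of $k$. Bound the means by the Cauchy–Schwarz inequality and add the variances. Conditionally on the first half of the sample, this gives
$$
E\,K\sum_k\|\langle\tilde w\check\phi_k,F^\top\rangle_n\|^2\le C(J_e\rho^2+K|\delta|+K/n)=O_p(n^{-c}).
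$$
Since $\hat\varepsilon\ge1/\log n$, (A.12) follows.

*The expansion.* Let $\hat\theta^{(1)}_{-1}$ be the estimate from fold 10. The normal equations give
$$
\Upsilon(\hat\theta^{(1)}_{-1}-\theta^0_{-1})=\langle\tilde w\check Q\hat D,\check Q\hat D^\top\rangle_n^{-1}\langle\tilde w\check Q\hat D,\ \check Q\mathcal E'+b+\xi\rangle_n,
$$
where $\mathcal E'=\eta-D_{\check\beta}[\hat a]^\top\delta-T^\top\alpha^0$.

By (A.4) with $L=J_e$ and (A.11), $\|\check Q\mathcal E'\|_n=o_p(\kappa|\delta|)+O(K^{-r})=o_p(n^{-1/2})$. The weighted version of (A.3) gives $\|\check Q\hat D\|_\infty=O_p(\sqrt{J_e}\log n)$. So the term with $b$ is $o_p(n^{-1/2})$, by (A.1).

Next, $\|(\tilde\eta-\eta)F\|_n=O_p(\rho\sqrt{J_e})=o_p(1)$ and $E|F|^4\le CJ_e=o(n)$. Together with (A.12), these bounds show that the Gram matrix is $\Sigma^\circ+o_p(1)$. By taking the conditional variance of the difference, they also show that the term with $\xi$ equals
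$$
\Big\langle F\,\frac{\mu'(\eta)}{V\{\mu(\eta)\}},\ Y-\mu(\eta)\Big\rangle_n+o_p(n^{-1/2}).
$$

Average over the two halves. Since $\Sigma^{1/2}\Upsilon^{-1}$ and its inverse are bounded, we obtain the rates, the expansion and the claim about $\hat\Sigma$. Lyapunov's condition holds because $E|F|^4=o(n)$. ∎

### A.5. Proofs of Theorem 2 and Corollary 1

Write $D[a]=D_{\check\beta}[a]$, $Q=Q_{\check\beta,\mathcal A}$ and $\delta=\beta^0_{-1}-\check\beta_{-1}$. By Lemma 7, $|\delta|=O_p(s)$ and $\omega Js\to0$ in probability. Lemma 4 gives
$$
\|\Psi\|_n=O_p(\nu),\qquad \|\Psi\|_\infty=O_p(\sqrt J\nu).
$$
If $v$ does not depend on the errors of fold 8, then Lemma 4(a,c) and $J/\sqrt n=o(\kappa)$ give
$$
\langle\Psi,v\rangle_n=\langle D[\bar a],Qv\rangle_n+o_p(\kappa\|Qv\|_n)=O_p(\kappa\|Qv\|_n). \tag{A.13}
$$
At level $\omega J$, Lemma 4(a,c) and (A.5) give
$$
\|QD[\bar a^\dagger-\dot m]\|_n=o_p(\kappa),\qquad 
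\|Q\eta-QD[\dot m]^\top\delta\|_n=o_p(\kappa s),
$$
$$
\langle\Psi,D[\tilde a^\dagger]^\top\rangle_n=O_p(\omega J\nu/\sqrt n)=o_p(\kappa^2).
$$

These bounds have two consequences. First, with $M$ as in (A.10), $\|\hat M-M\|\le\{C/\Lambda+o_p(1)\}\kappa^2$. Therefore $\|\hat M^{-1}\|=O_p(\kappa^{-2})$. Second, since $|\langle\Psi,b\rangle_n|=O_p(\sqrt J\nu\rho^2)=o_p(\nu/\sqrt n)$,
$$
\hat M(\hat\beta_{-1}-\beta^0_{-1})=\langle\Psi,Y^*-D[\hat a^\dagger]^\top\delta\rangle_n=\langle\Psi,\xi\rangle_n+o_p(\nu/\sqrt n). \tag{A.14}
$$
As $\|\hat V\|=O_p(\nu^2)$ and $\nu/\sqrt n\asymp\kappa^2s$, part (i) follows.

For part (ii) we need a matching lower bound on $\hat V$. Expand $\int_{I_*}|\bar a+\tilde a|^2$ into three terms and apply Lemma 4.

- The first term satisfies $\int_{I_*}|\bar a|^2\ge c\kappa^2$.
- The cross term is $O_p(\kappa J/\sqrt n)=o_p(\kappa^2)$.
- The term $\int_{I_*}|\tilde a|^2$ has conditional mean at least $cJ^3/n$. By independence across cells, its conditional standard deviation is at most $CJ^{5/2}/n=o(\kappa^2)$.

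Thus $\int_{I_*}|\hat a|^2\ge c\nu^2$ with probability tending to one. Moreover, $\|\hat a\|_\infty^2K\log n/n=o_p(\nu^2)$. Lemma 5(a) now gives $\hat V\succeq c\nu^2I$ with probability tending to one.

Condition on the first half of the sample and on the covariates of fold 10. This fixes $\Psi$, $\hat M$, $\hat V$ and $\hat\Omega$. We have $|\operatorname{var}\xi_i-1/\tilde w_i|\le C|\tilde\eta_i-\eta_i|$. So the conditional covariance of $\sqrt N\langle\Psi,\xi\rangle_n$ differs from $\hat V$ by at most $C\|\Psi\|_\infty\|\Psi\|_n\rho=o_p(\nu^2)$. Since $\|\Psi\|_\infty=o_p(\sqrt n\nu)$, Lyapunov's theorem gives
$$
\sqrt N\,\hat V^{-1/2}\langle\Psi,\xi\rangle_n\xrightarrow{d}N(0,I)
$$
conditionally, in probability. The matrix $N^{-1/2}\hat\Omega^{-1/2}\hat M^{-1}\hat V^{1/2}$ is orthogonal and is fixed by the conditioning. Together with (A.14), this proves (ii).

The matrix $(A\hat\Omega A^\top)^{-1/2}A\hat\Omega^{1/2}$ has orthonormal rows and is also fixed by the conditioning. This gives the null limit in Corollary 1. The power statement follows from part (i). ∎

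### A.6. Proof of Theorem 3

Take $\alpha^0=0$, $m_\ell=0$ for $\ell<p$, and $\beta(t)=(\cos t,\sin t,0,\dots,0)^\top$. Since $|Z_p|=1$, we may replace $Y$ by $Z_pY$, whose mean is $m_p\{X^\top\beta(t)\}$.

Fix a smooth nonzero function $\psi$ with compact support in $(0,1)$. For real $L\in[16/R,n]$, put $\psi_k(u)=\psi(Lu-k+1)$ for $1\le k\le LR/8$, and
$$
m_p(u)=a_0\psi(-8u/R)+a\sum_k\zeta_k\psi_k(u),\qquad \zeta_k=\pm1 .
$$
Choose $a_0$ and $a$ so that the derivatives of the two parts have $L_2$ norms $\kappa_0$ and $\kappa_1$, where $\kappa_0^2+\kappa_1^2=\kappa^2$. Then $a\asymp\kappa_1/L$. Condition (C4) holds with $x_0=0$. Condition (C2) holds if $\kappa_0\le c_1$ and $\kappa_1L^{r-1}\le c_1$, for a small constant $c_1$. Let $P_t$ be the law of the sample when the $\zeta_k$ are independent random signs.

**(i)** We use the second moment method (Ingster and Suslina, 2003). The logarithm comes from mixing over many directions, much as it comes from mixing over coordinates in Gayraud and Ingster (2012).

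Take $\kappa_0=0$ and $L=J_d$. Let $\mathcal L_t$ be the likelihood ratio of $P_t$ with respect to the law with $\eta\equiv0$, and let $E_0$ denote expectation under that law. Put $G_{kl}=E[\psi_k\{X^\top\beta(t)\}\psi_l\{X^\top\beta(t')\}]$ and $z=na^2$. Then $z^2\le Cc_0^4L\log n$ and $na^4\to0$.

For two mean functions $g$ and $g'$, the product of their likelihood ratios has null expectation $(Ee^{gg'})^n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
E_0\mathcal L_t\mathcal L_{t'}\le e^{Cna^4}E\exp(z\zeta^\top G\zeta'),
$$
where $\zeta'$ is an independent copy of $\zeta$. The inequality $\cosh x\le e^{x^2/2}$ allows both sign vectors to be replaced by standard normal vectors. If $z^2\|G\|^2\le1/2$, the last expectation is therefore at most
$$
\det(I-z^2GG^\top)^{-1/2}\le\exp(z^2\|G\|_F^2).
$$

When $t=t'$, the matrix $G$ is diagonal with entries $O(1/L)$, and the bound is $n^{Cc_0^4}$. When $cL^{-1/4}\le|t-t'|\le1$, the two indices have joint density $O(L^{1/4})$. Then $|G_{kl}|\le CL^{-7/4}$, so $z^2\|G\|_F^2\le CL^{-1/2}\log n\to0$.

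Average $P_t$ over $\lfloor L^{1/4}\rfloor$ equally spaced points of $[0,0.1]$. The second moment of the resulting likelihood ratio is at most $1+o(1)+CL^{-1/4}n^{Cc_0^4}$, which tends to one for small $c_0$. The same holds on $[0.5,0.6]$. The total variation distance between the two averages therefore tends to zero. Their sets of directions are more than $0.2$ apart, and (i) follows.

**An information bound.** Given the covariates, let $v_0,v_1,\ldots\in\mathbb R^n$ be the values of $a_0\psi(-8u/R),a\psi_1(u),\dots$ at the points $u=X_i^\top\beta(t)$. These vectors have disjoint supports. With $\mathbf Y$ the response vector,
$$
\mathcal L_t=e^{v_0^\top\mathbf Y-|v_0|^2/2}\prod_{k\ge1}e^{-|v_k|^2/2}\cosh(v_k^\top\mathbf Y).
$$
Let a dot on $v_k$ or $\beta$ denote differentiation in $t$. The score is
$$
\dot v_0^\top(\mathbf Y-v_0)+\sum_{k\ge1}\{\tanh(v_k^\top\mathbf Y)\,\dot v_k^\top\mathbf Y-v_k^\top\dot v_k\}.
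$$
Given the covariates, its terms are independent and centered. Since $|\tanh x|\le|x|$, the $k$th term has variance at most
$$
E(v_k^\top\mathbf Y)^2(\dot v_k^\top\mathbf Y)^2\le C|v_k|^2|\dot v_k|^2(1+|v_k|^2)^2 .
$$
Here $|v_k|^2\le Ca^2n_k$ and $|\dot v_k|^2\le Ca^2L^2n_k$, where $n_k$ is binomial with mean $O(n/L)$. Put $\tau=n\kappa_1^2/L^3$. If $\tau\le1$, taking expectations and summing over $k$ bounds the Fisher information of $P_t$ by
$$
\mathcal I=n\sigma_0+C\tau n\kappa_1^2. \tag{A.15}
$$
In this formula, $\sigma_0$ and $\sigma_1$ denote the contributions of the two parts of $m_p$ to
$$
\sigma=E[\dot m_p\{X^\top\beta(t)\}^2\{X^\top\dot\beta(t)\}^2]=\sigma_0+\sigma_1.
$$
They depend on neither $t$ nor $\zeta$, and $\sigma_j\asymp\kappa_j^2$. Let $d_H$ be the $L_2$ distance between root densities. Integration along the path gives
$$
d_H(P_0,P_t)\le|t|\sqrt{\mathcal I}/2. \tag{A.16}
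$$

**(ii)** Let $c_2$ be a small constant. If $\kappa>c_2\kappa_e$, take $\kappa_1=0$. Then $\mathcal I\le Cn\kappa^2\le Cs_n(\kappa)^{-2}$.

If $c_0\kappa_d\le\kappa\le c_2\kappa_e$, take $\kappa_0=0$ and $L=(c_1/\kappa)^{1/(r-1)}$. Then $\tau=C(\kappa/\kappa_e)^{(2r+1)/(r-1)}\le1$, and again $\mathcal I\le Cs_n(\kappa)^{-2}$.

In both cases, take $t$ to be a small multiple of $s_n(\kappa)$. By (A.16), the total variation distance between $P_0$ and $P_t$ is at most $1/2$. The two-point testing bound proves (ii).

**(iii)** Take $L=Bn^{1/(2r+1)}$ and $\kappa_1=\min(\kappa,c_1L^{1-r})$. Then $\tau\le c_1^2B^{-(2r+1)}$. Fix $B$ so large that the last term of (A.15) is at most $n\sigma_1/2$. Since $\kappa=O(\kappa_e)$, the ratio $\kappa_1/\kappa$ is bounded below. Hence $\mathcal I\le(1-c')n\sigma$ for some $c'>0$.

In this submodel, $E(X\mid X^\top\beta^0)$ is parallel to $\beta^0$, and $T$ is centered and independent of $(X,Z)$. So $\Pi D=0$, and rotational symmetry gives $\Sigma=\operatorname{diag}(\sigma\Gamma^\top\Gamma,I)$.

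Suppose that the stated normal limit holds along every sequence from $\mathcal P(\kappa_n)$. It then holds uniformly, and hence under the mixtures. Fix $h>0$ and put $t=h/\sqrt{n\sigma}$, which tends to zero. Then $\sqrt{n\sigma}\,\beta_2^*$ converges to $N(0,1)$ under $P_0$ and to $N(h,1)$ under $P_t$.

Hellinger distance does not increase under measurable maps, and it is lower semicontinuous under weak convergence. So (A.16) gives
$$
(2-2e^{-h^2/8})^{1/2}\le\tfrac h2\sqrt{1-c'}\qquad\text{for every }h>0.
$$
The left side is asymptotic to $h/2$ as $h\to0$, which is a contradiction. ∎
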